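# Epi-Stationary Points of Mixed-Sign Heaviside Composite Programs: No Borel Method in General, a Finite Method for Generically Perturbed Convex Data

Claude

*Autonomous unpublished manuscript*

A Heaviside composite program whose multiplier functions have mixed signs need not be lower semicontinuous. Han, Cui and Pang proposed epi-stationarity as the computational target for such programs and asked whether constructive procedures can reach it. We study this question for programs over polytopes and prove the following.

(a) There is a family of programs with three variables, a linear objective, and three Heaviside terms with $C^\infty$ convex inner functions for which no Borel measurable procedure always comes within distance $1/3$ of an epi-stationary point. This holds even under the promise that exactly one such point exists. In contrast, for arbitrary continuous data, Borel procedures select local and global minimizers whenever these exist.

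(b) For a linear objective and one affine sparsity inequality with one negative coefficient, deciding the existence of an epi-stationary point is $\Sigma_2^p$-complete. The global problem is solvable in polynomial time with an NP oracle.

(c) For difference-of-convex data and almost every perturbation of the linear term, thresholds and right-hand sides, a point with Karush–Kuhn–Tucker multipliers is epi-stationary exactly when it is pseudo stationary and passes a finite derivative-free test.

(d) For convex or piecewise affine data of arbitrary signs and almost every such perturbation, the epi-stationary points are exactly the strict local minimizers. Finitely many convex programs produce all of them.

Neither (c) nor (d) assumes smoothness or semialgebraicity.

*Key words:* Heaviside functions; epi-stationarity; difference-of-convex programs; generic nondegeneracy; Borel selection; polynomial hierarchy

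---

## 1. Introduction.

This paper concerns the computation of stationary points of the Heaviside composite program

$$
\begin{aligned}
&\underset{x\in P}{\textbf{minimize}} && \psi_{00}(x)-v^\top x+\sum_{j=1}^J\psi_{0j}(x)\,\mathbf 1_{(0,\infty)}(\phi_j(x)-\theta_j)\\
&\textbf{subject to} && \psi_{i0}(x)+\sum_{j=1}^J\psi_{ij}(x)\,\mathbf 1_{(0,\infty)}(\phi_j(x)-\theta_j)\le b_i,\quad i=1,\dots,m.
\end{aligned}\tag{1}
$$

Here $P\subseteq\mathbb R^n$ is a nonempty polytope. The inner functions $\phi_j$ and the functions $\psi_{ij}$, together called the *data*, are continuous on an open convex set $\mathcal O\supseteq P$. The vector $\omega\triangleq(v,\theta,b)$ is a parameter. Programs of this kind were introduced by Cui, Liu and Pang [6]. They include optimization under the affine sparsity constraints of Dong, Ahn and Pang [7], which model logical rules in variable selection.

When the $\psi_{ij}$ take both signs, the objective need not be lower semicontinuous (lsc) and the feasible set need not be closed. Han, Cui and Pang [13] studied this case. They defined epi-stationarity and showed that it implies the pseudo stationarity of [6]. They also gave classes of problems in which it implies local optimality; for convex inner functions, these classes require nonnegative $\psi_{ij}$. Their lifted formulations yield pseudo stationary points, and yield epi-stationary points under an additional hypothesis on the lifted solution. More recently, Zheng, Liu, Wang and Pang [26] treated constant multipliers and piecewise affine inner functions by integer programming. They use a semicontinuous approximation that is locally exact under a sign-invariance condition.

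Several questions raised in [13] remain. Can epi-stationary points be approximated by a constructive procedure? Is non-closedness a real obstacle, given the power of integer programming? What exactly separates pseudo stationarity, epi-stationarity and local optimality when signs are unrestricted?

Stationarity is normally adopted because it is easier to achieve than optimality. We show that this order can be reversed when lower semicontinuity fails: *finding a stationary point whenever one exists is strictly harder than finding a global minimizer whenever one exists.* For smooth convex data the separation is unconditional. For affine sparsity constraints it holds unless the polynomial hierarchy collapses. The hard instances necessarily have unattained infima, since a global minimizer is stationary.

We then show that, for convex data, almost every perturbation of $\omega$ removes the unconditional obstruction. This follows from a structure theorem for general difference-of-convex (dc) data.

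Known lower bounds for local minimization and stationarity, such as [1, 16], concern running time or oracle calls. Our Borel obstruction places no bound on either, and it also excludes the finite towers of limits considered in [14]. It is close in spirit to the classical non-Borel results on differentiability [18].

Generic nondegeneracy is known for sufficiently smooth programs [24], for convex and lower-$C^2$ functions [9], and for semialgebraic problems [8]. Sard's theorem and stratification are not available for general dc data. We use instead the cap covering method of Ewald, Larman and Rogers [11], which was applied to dc functions by Pavlica and Zajíček [21] and by Fu, Pokorný and Rataj [12].

### 1.1. Organization and contributions.

Section 2 fixes the notation and defines a *switch*, the combinatorial object behind our positive results. The remaining sections are as follows.

(A) Section 3 treats linear objectives under affine sparsity constraints. The existence of an epi-stationary point is $\Sigma_2^p$-complete, while polynomially many NP queries solve the global problem (Theorem 1).

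(B) Section 4 proves that no Borel procedure approximates epi-stationary points on a family with smooth convex data (Theorem 2). Such procedures do exist for local and global minimizers (Proposition 1).

(C) Section 5 proves a Sard-type theorem for Karush–Kuhn–Tucker (KKT) points of dc programs (Theorem 3). Its main new conclusion is that, for almost every parameter, any chosen set of constraints active at a KKT point can be crossed with first-order descent.

(D) Section 6 applies this theorem to (1) with dc data. For almost every $\omega$, it describes the lsc hull, the local minimizers, and the epi-stationary points that have multipliers (Theorem 4).

(E) Section 7 gives two methods, both for almost every $\omega$. The first finds all epi-stationary points when the data are finite minima of convex functions (Theorem 5). The second handles dc data under a constraint qualification and stops at an epi-stationary point of the lsc hull (Proposition 3).

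## 2. Notations and Background.

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is its closed unit ball, and $[q]\triangleq\{1,\dots,q\}$. "Almost every" refers to Lebesgue measure. We write $\partial$ for the Clarke subdifferential and $\mathcal N(x;P)$ for the normal cone of $P$.

A function $h$ is dc if $h=h^+-h^-$ with $h^\pm$ convex on $\mathcal O$. In that case $\partial h\subseteq\partial h^+-\partial h^-$. Only values near $P$ matter, so by Lipschitz extension we may take $h^\pm$ to be finite and convex on $\mathbb R^n$.

Let $G$ be an extended-valued function that is finite at $\bar x$. A *descent sequence* for $G$ at $\bar x$ is a sequence $x^k\to\bar x$, with $x^k\ne\bar x$, such that for some $c>0$,

$$
G(x^k)\le G(\bar x)-c\,\|x^k-\bar x\|\quad\text{for all }k.\tag{2}
$$

The point $\bar x$ is *epi-stationary* for $G$ if there is no descent sequence.

This agrees with [13, Definition 1], which excludes tangents to the epigraph that have a negative last coordinate. Indeed, under (2), the points $(x^k,G(\bar x)-c\|x^k-\bar x\|)$ generate such a tangent. Conversely, the $x$-components of a sequence generating such a tangent eventually form a descent sequence. For a B-differentiable objective, epi-stationarity is B-stationarity [13, Proposition 5].

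Let $F$ be the objective of (1), extended by $+\infty$ outside the feasible set. Define

$$
S(x)\triangleq\{j\mid\phi_j(x)>\theta_j\},\qquad
\mathcal A(x)\triangleq\{j\mid\phi_j(x)=\theta_j\},\qquad
f_{i,S}\triangleq\psi_{i0}+\sum_{j\in S}\psi_{ij}.
$$

For $S\subseteq[J]$, the *cell program* $Q_S$ minimizes $f_{0,S}(x)-v^\top x$ over the compact set

$$
C_S\triangleq\{x\in P\mid f_{i,S}(x)\le b_i\ (i\in[m]),\ \ \phi_j(x)\ge\theta_j\ (j\in S),\ \ \phi_j(x)\le\theta_j\ (j\notin S)\}.
$$

Let $F_S$ be its objective, extended by $+\infty$ outside $C_S$. Each $F_S$ is lsc, and for $x\in P$,

$$
F(x)=F_{S(x)}(x)\ \ge\ \underline F(x)\triangleq\min_{S\subseteq[J]}F_S(x).
$$

The program $Q_{S(\bar x)}$ is the pulled-out problem of [6, 13]. A feasible point $\bar x$ is *pseudo stationary* if it is epi-stationary for $F_{S(\bar x)}$.

**Definition 1.** Let $\bar x\in C_S$. A *switch* of $(\bar x,S)$ is a set $S'\ne S$ with $F_{S'}(\bar x)\le F_S(\bar x)$. A switch of a feasible point $\bar x$ of (1) is a switch of $(\bar x,S(\bar x))$. □

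Thus a feasible $\bar x$ has a switch exactly when some nonempty $B\subseteq\mathcal A(\bar x)$ satisfies

$$
\sum_{j\in B}\psi_{0j}(\bar x)\le0,\qquad
\sum_{j\in B}\psi_{ij}(\bar x)\le b_i-f_{i,S(\bar x)}(\bar x),\quad i\in[m].\tag{3}
$$

This is a linear $0$–$1$ feasibility problem that involves only function values at $\bar x$.

**Lemma 1.** *Let $\bar x\in C_S$. Consider any one of three properties at $\bar x$: epi-stationarity, local minimality, or strict local minimality.*

*(a) If $S=S(\bar x)$ and $F$ has the property, then so does $F_S$.*

*(b) If $F_S$ has the property and $(\bar x,S)$ has no switch, then $\underline F$ has the property. If also $S=S(\bar x)$, then so does $F$.*

*Proof.* In (a), every $x\in C_S$ near $\bar x$ has $S(x)=S$. Hence $F\le F_S$ near $\bar x$, with equality at $\bar x$. This is the argument of [13, Proposition 6].

In (b), lower semicontinuity gives $F_{S'}>F_S(\bar x)$ near $\bar x$ for all $S'\neq S$. This proves the claim for $\underline F$. If $S=S(\bar x)$, then $F\ge\underline F$ with equality at $\bar x$, which proves it for $F$. □

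## 3. Epi-Stationarity under Affine Sparsity Constraints.

We first compare stationarity with integer programming. Let $|t|_0\triangleq\mathbf 1_{(0,\infty)}(|t|)$, applied componentwise to vectors. Consider the following problem with rational data:

$$
\textbf{minimize}\ \ c^\top x\quad\textbf{subject to}\quad x\in X_{\rm ASC}\triangleq\{x\in P\mid A|x|_0\le b\}.\tag{4}
$$

Its epi-stationary points are its local minimizers [13, Propositions 10 and 12]. The reduction below is analogous to those for minimal models in propositional logic [10].

**Theorem 1.** *(a) In polynomial time with an NP oracle, one can compute the infimum of (4), decide whether it is attained, and find a global minimizer if it is.*

*(b) Deciding whether (4) has an epi-stationary point is $\Sigma_2^p$-complete. This holds already for problems of the form*

$$
\textbf{minimize}\ \ s\quad\textbf{subject to}\quad(s,y)\in P,\qquad\sum_l|y_l|_0-|s|_0\le K.\tag{5}
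$$

*(c) Suppose that a polynomial-time algorithm with an NP oracle returns a point at $\ell_\infty$-distance less than $1/2$ from an epi-stationary point of (5), whenever one exists. Then $\Sigma_2^p=\mathrm P^{\rm NP}$.*

*Proof.* For $\zeta\in\{-1,0,1\}^n$, let $P_\zeta$ be the set of points of $P$ with sign vector $\zeta$. Call $\zeta$ admissible if $P_\zeta\ne\emptyset$ and $A|\zeta|_0\le b$. Then $X_{\rm ASC}$ is the union of the admissible $P_\zeta$. The closure of each is obtained by weakening its strict inequalities. Systems of weak and strict rational linear inequalities are solvable in polynomial time [23].

(a) If (4) is feasible, its infimum is the value at a vertex of some $\operatorname{cl}P_\zeta$. It therefore has polynomial encoding length. Feasibility of (4) together with $c^\top x\le\tau$ is in NP, even when some signs are prescribed. Bisection and continued fractions give the infimum. One more query decides attainment, and fixing the signs successively gives a minimizer.

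(b) A feasible $\bar x$ is not epi-stationary exactly when there are an admissible $\zeta$ and a point $x\in P_\zeta$ with $\bar x\in\operatorname{cl}P_\zeta$ and $c^\top x<c^\top\bar x$. For rational $\bar x$, this condition is in NP. The tangent cone of $X_{\rm ASC}$ at $\bar x$ depends only on the signs of $\bar x$ and on the inequalities of $P$ that are active there. Hence, if an epi-stationary point exists, so does one of polynomial size. This proves membership in $\Sigma_2^p$.

For hardness, let $\Phi(\alpha,\beta)$ be a formula in conjunctive normal form, with $\alpha\in\{0,1\}^p$ and $\beta\in\{0,1\}^q$. Deciding whether $\Phi(\alpha,\cdot)$ is unsatisfiable for some $\alpha$ is $\Sigma_2^p$-complete [25].

Associate variables $u_i,\bar u_i$ with the two literals of $\alpha_i$, and $w_j,\bar w_j$ with those of $\beta_j$. Let $y$ consist of $q+1$ copies of each $u_i$ and $\bar u_i$, and one copy of each $w_j$ and $\bar w_j$. Define $P$ by the following conditions:

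- all variables lie in $[0,1]$, and copies of a variable are equal;
- $u_i+\bar u_i=1$ and $w_j+\bar w_j=1-s$ for all $i$ and $j$;
- for each clause, the variables of its literals sum to at least $1-s$.

Put $K\triangleq(q+1)p+q-1$. If some $u_i$ is fractional, the left side of the sparsity inequality is at least $(q+1)(p+1)-1>K$. So $u=\alpha$ is binary at every feasible point.

For $s=1$, each $\alpha$ gives exactly one feasible point $x^\alpha$. For $s<1$, each pair $(w_j,\bar w_j)$ has a nonzero entry. The sparsity inequality then says precisely that $s>0$ and that $w=(1-s)\beta$ for a binary $\beta$. The clause inequalities say that $\Phi(\alpha,\beta)$ is true.

The feasible set thus consists of the points $x^\alpha$ and one open segment issuing from $x^\alpha$ for each satisfying pair $(\alpha,\beta)$. The objective decreases linearly along every segment. Hence the epi-stationary points are exactly the $x^\alpha$ for which $\Phi(\alpha,\cdot)$ is unsatisfiable.

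(c) Round the $u$-coordinates of the output to a binary vector $\alpha$, and test $\Phi(\alpha,\cdot)$ with one further query. This decides the problem used in (b). □

## 4. Nonexistence of a Borel Procedure.

We now allow unlimited computation. A *Borel procedure* is a Borel measurable map from problem instances to outputs. Borel measurability is preserved by evaluation of the data and their derivatives, by arithmetic, by branching on comparisons, and by pointwise limits. A limit that fails to exist may be given a default value.

The next result shows that exact global minimization is also a Borel operation. Fix $P$, $m$ and $J$, and identify an instance $d$ of (1) with its data and its parameter. The instances form a separable Banach space under the uniform norm on $P$.

**Proposition 1.** *There is a Borel procedure that returns a local minimizer of (1) whenever one exists. The same is true for global minimizers.*

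*Proof.* Let $R$ range over closed boxes with rational vertices. Let $\mu_{S,k,R}(d)$ be the minimum of $F_S$ over

$$
\{x\in C_S\cap R\mid\phi_j(x)\ge\theta_j+1/k\ \text{ for all }j\in S\},
$$

with value $+\infty$ if this set is empty. On this set $F_S=F$. By compactness, $\mu_{S,k,R}$ is lsc in $d$. Hence $\mu_R\triangleq\inf_{S,k}\mu_{S,k,R}=\inf_RF$ is Borel.

A local minimizer exists exactly when $\mu_{S,k,R}=\mu_{R'}<\infty$ for some $S$, $k$ and $R\subseteq\operatorname{int}R'$. Choose the first such quadruple in a fixed enumeration. Repeatedly subdivide $R$ into $2^n$ equal boxes, each time retaining the first box with the same value of $\mu_{S,k,\cdot}$. The centers are Borel functions of $d$, and they converge to a local minimizer.

For global minimizers, also require $P\subseteq R'$. □

To show that epi-stationary points behave differently, take $\mathcal O\triangleq(-1,2)\times\mathbb R^2$ and

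$$
P\triangleq\{x\in\mathbb R^3\mid0\le x_1\le1,\ \ 0\le x_3\le x_2\le1\}.
$$

Let $2^{\mathbb N}$ be the space of binary sequences with the product topology. For $\sigma\in2^{\mathbb N}$, consider

$$
\begin{aligned}
&\underset{x\in P}{\textbf{minimize}}&&-x_2\\
&\textbf{subject to}&&\mathbf 1_{(0,\infty)}\big(g_\sigma(x_1,x_2)-x_3\big)-\mathbf 1_{(0,\infty)}(x_2^2-x_3)+2\cdot\mathbf 1_{(0,\infty)}(x_2)\le1.
\end{aligned}\tag{6}
$$

The first lemma chooses $g_\sigma$ so that stationarity means the absence of conical approach by a prescribed sequence.

**Lemma 2.** *Let $(a_k,t_k)\in[0,1]\times(0,1]$ with $t_k\to0$. There are convex $C^\infty$ functions $g_\sigma$ on $(-1,2)\times\mathbb R$ with the following properties.*

*(a) The function $g_\sigma$ and each of its derivatives depend continuously on $\sigma$, in the sense of uniform convergence.*

*(b) The segment $L\triangleq[0,1]\times\{(0,0)\}$ is feasible for (6). The epi-stationary points are the points $(a,0,0)\in L$ such that*

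$$
\text{for every }c>0,\text{ only finitely many }k\text{ satisfy }\sigma_k=1\text{ and }|a_k-a|\le c\,t_k.\tag{7}
$$

*Proof.* Multiplying each $t_k$ by a factor in $[1/4,1/2]$ does not affect (7). We may therefore assume that the $t_k$ are distinct and at most $1/2$.

Choose $\delta_k\in(0,t_k/2)$ so that the intervals $I_k\triangleq(t_k-\delta_k,t_k+\delta_k)$ are pairwise disjoint. Let $\beta_k$ be a $C^\infty$ function that is nonzero exactly on $I_k$. Define

$$
g_\sigma(x_1,x_2)\triangleq x_2^2+\sum_{k\ge1}\sigma_k\,\varepsilon_k\,\beta_k(x_2)^2\big[(x_1-a_k)^2-\delta_k^2\big].
$$

Take $\varepsilon_k>0$ so small that $32\varepsilon_k\|\beta_k'\|_\infty^2\le1$ and that the $k$th summand and its derivatives up to order $k+1$ are bounded by $2^{-k}$. Then $g_\sigma$ is $C^\infty$ and (a) holds.

If $x_2\in I_k$ and $\sigma_k=1$, then

$$
\partial_{11}g_\sigma=2\varepsilon_k\beta_k^2,\qquad
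\partial_{22}g_\sigma\ge1,\qquad
(\partial_{12}g_\sigma)^2\le64\,\varepsilon_k^2\beta_k^2(\beta_k')^2\le2\varepsilon_k\beta_k^2.
$$

At all other points the Hessian is $\operatorname{diag}(0,2)$. Thus $g_\sigma$ is convex.

The feasible set of (6) is $L\cup U$, where

$$
U\triangleq\{x\in P\mid x_2>0,\ \ g_\sigma(x_1,x_2)\le x_3<x_2^2\}.
$$

Every $x\in U$ has an index $k$ such that

$$
\sigma_k=1,\qquad t_k/2<x_2<3t_k/2,\qquad|x_1-a_k|<t_k/2.\tag{8}
$$

In particular $x_3<x_2<1$ on $U$. For large $M$, the vector $(0,1,M)$ is therefore a feasible descent direction at $x$. So no point of $U$ is epi-stationary.

Suppose that (7) fails. Along the offending indices, the points $(a_k,t_k,\max\{g_\sigma(a_k,t_k),0\})$ lie in $U$ and form a descent sequence at $(a,0,0)$.

Conversely, a descent sequence at $(a,0,0)$ lies in $U$ and satisfies $x_2\ge c'|x_1-a|$ for some $c'>0$. By (8), its indices tend to infinity and satisfy $|a_k-a|\le(\tfrac12+\tfrac{3}{2c'})t_k$. Hence (7) fails. □

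The points at which (7) fails form a conical limit set; such sets are studied in [5]. We need a single sequence that realizes many of them, with continuous dependence on a parameter. Let $\mathcal C$ be the middle-thirds Cantor set.

**Lemma 3.** *The sequence $(a_k,t_k)$ can be chosen so that the following holds. For every $G_\delta$ set $H\subseteq2^{\mathbb N}\times\mathcal C$, there is a continuous map $z\mapsto\sigma(z)$ of $2^{\mathbb N}$ into itself such that the epi-stationary set of (6) for $\sigma(z)$ is $\{(a,0,0)\mid(z,a)\in H\}$.*

*Proof.* For each level $l\ge1$, list the following finitely many pairs $(a,t)$.

- *Type 1:* the pairs $(i2^{-l},2^{-l})$, for $0\le i\le2^l$, that satisfy $t\le\operatorname{dist}(a,\mathcal C)^2$.
- *Type 2:* the pairs $(\operatorname{mid}I,\,3^{-l}/q)$, where $1\le q\le l$ and $I$ is one of the $2^l$ closed intervals at stage $l$ of the construction of $\mathcal C$.

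Listing the levels in order gives a sequence with $t_k\to0$.

Write the complement of $H$ in $2^{\mathbb N}\times\mathcal C$ as a union of closed sets $E_q$, $q\ge1$. Put $\sigma_k(z)=1$ for every index of type 1. For the type 2 index given by $(l,q,I)$, put $\sigma_k(z)=1$ exactly when $E_q$ contains a pair $(z',a')$ such that $a'\in I$ and $z'$ agrees with $z$ in the first $l$ digits. Each $\sigma_k(z)$ depends on finitely many digits of $z$, so the map is continuous. We check (7) in three cases.

*Case 1: $a\notin\mathcal C$.* For every large $l$, a grid point nearest to $a$ gives a type 1 pair with $|a_k-a|\le t_k$. Thus (7) fails.

*Case 2: $(z,a)\in E_q$.* For every $l\ge q$, the interval containing $a$ gives an index with $\sigma_k(z)=1$ and $|a_k-a|\le qt_k/2$. Again (7) fails.

*Case 3: $(z,a)\in H$.* Fix $c>0$, and consider the indices with $\sigma_k(z)=1$ and $|a_k-a|\le ct_k$. Those of type 1 satisfy $\sqrt{t_k}\le ct_k$, so they are finite in number. For type 2, the midpoint of $I$ is at distance $3^{-l}/6$ from $\mathcal C$, which forces $q\le6c$. If there were infinitely many such indices, one value of $q$ would occur at arbitrarily large levels. The corresponding pairs $(z',a')\in E_q$ would converge to $(z,a)$, contradicting the closedness of $E_q$. Thus (7) holds. □

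Fix this sequence and the resulting family (6). Let $\mathcal U$ be the set of $\sigma$ for which (6) has exactly one epi-stationary point, and denote that point by $x^*(\sigma)$. By Lemma 2(a), every Borel procedure acting on the data, or on the data and all their derivatives, induces a Borel function of $\sigma$.

**Theorem 2.** *For the family (6), the following hold.*

*(a) No Borel map $s:2^{\mathbb N}\to\mathbb R^3$ satisfies $\|s(\sigma)-x^*(\sigma)\|\le1/3$ for all $\sigma\in\mathcal U$.*

*(b) No Borel map $s(\sigma,\xi)$, with a random seed $\xi$ uniform on $[0,1]$, achieves this accuracy with probability greater than $1/2$ for every $\sigma\in\mathcal U$.*

*(c) There are no Borel iterates $x^k:2^{\mathbb N}\to\mathbb R^3$ such that, for every $\sigma\in\mathcal U$, the sequence $\{x^k(\sigma)\}$ has a feasible accumulation point and all its feasible accumulation points are epi-stationary.*

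*Proof.* We claim that no Borel set $\Lambda\subseteq2^{\mathbb N}$ contains every $\sigma\in\mathcal U$ with $x_1^*(\sigma)\le1/9$ and excludes every $\sigma\in\mathcal U$ with $x_1^*(\sigma)\ge8/9$.

We use two classical facts.

- For every countable ordinal $\alpha\ge1$, some Borel subset of $2^{\mathbb N}$ lies outside the Borel class $\boldsymbol\Sigma^0_\alpha$ [15, Theorem 22.4].
- Every Borel subset of a Polish space is a continuous one-to-one image of a closed subset of $\mathbb N^{\mathbb N}$ [15, Theorem 13.7].

Suppose that $\Lambda$ exists. It belongs to some class $\boldsymbol\Sigma^0_\alpha$. Choose a Borel set $T\subseteq2^{\mathbb N}$ outside this class.

The space $\mathbb N^{\mathbb N}$ embeds as a $G_\delta$ subset of any Cantor set. Apply the second fact to $T$ and to its complement. This gives $G_\delta$ sets

$$
D_0\subseteq\mathcal C\cap[0,1/9],\qquad D_1\subseteq\mathcal C\cap[8/9,1],
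$$

and a continuous bijection $\pi:D_0\cup D_1\to2^{\mathbb N}$ with $\pi(D_0)=T$.

The set $H\triangleq\{(\pi(a),a)\mid a\in D_0\cup D_1\}$ is closed in $2^{\mathbb N}\times(D_0\cup D_1)$. It is therefore a $G_\delta$ subset of $2^{\mathbb N}\times\mathcal C$. Let $\sigma(z)$ be the map of Lemma 3. For every $z$, we have $\sigma(z)\in\mathcal U$ and $x_1^*(\sigma(z))=\pi^{-1}(z)$. Hence

$$
T=\{z\mid\sigma(z)\in\Lambda\}.
$$

Continuous preimages preserve $\boldsymbol\Sigma^0_\alpha$, which contradicts the choice of $T$. This proves the claim.

A map as in (b) would give the forbidden set

$$
\Lambda=\{\sigma\mid\operatorname{Prob}_\xi[s_1(\sigma,\xi)<1/2]>1/2\},
$$

which is Borel by Fubini's theorem. This proves (b), and (a) is a special case.

For (c), since $L$ is feasible, the only accumulation point in $L$ would be $x^*(\sigma)$. The forbidden set is then

$$
\Lambda=\Big\{\sigma\ \Big|\ \liminf_{k\to\infty}\operatorname{dist}\big(x^k(\sigma),[0,1/2]\times\{(0,0)\}\big)=0\Big\}.\qquad\square
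$$

**Remark 1.** Theorem 2 covers every lifting, penalty or surrogation method whose iterates are Borel functions of the data. The negative coefficient in (6) is essential: if it is replaced by $+1$, the feasible set is compact and Proposition 1 supplies a global minimizer. The theorem does not contradict conditional results such as those of [13, Section 7], which start from a given stationary point of a lifted problem. It concerns distance to the epi-stationary set, not small stationarity residuals. □

## 5. Generic Properties of DC Programs.

We turn to the positive results. Let $h_0,\dots,h_q$ be dc functions, with $q\ge1$. For $(v,u)\in\mathbb R^n\times\mathbb R^q$, consider

$$
\underset{x\in P}{\textbf{minimize}}\ \ \ell_v(x)\triangleq h_0(x)-v^\top x\quad\textbf{subject to}\quad h_l(x)\le u_l,\ \ l\in[q].\tag{9}
$$

A *KKT pair* $(x,\lambda)$ consists of a feasible $x$ and a vector $\lambda\ge0$ such that $\lambda_l(h_l(x)-u_l)=0$ for all $l$ and

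$$
v\in\partial h_0(x)+\sum_{l=1}^q\lambda_l\,\partial h_l(x)+\mathcal N(x;P).\tag{10}
$$

We then call $x$ a KKT point.

A set has *finite $d$-content* if there is a constant $\kappa$ such that, for every $\varepsilon\in(0,1]$, the set can be covered by at most $\kappa\varepsilon^{-d}$ sets of diameter at most $\varepsilon$. This property passes to subsets, finite unions and Lipschitz images. Taking a product with a bounded interval raises $d$ by one.

### 5.1. The size of the KKT graph.

The next lemma is a functional form of the cap covering in [11]. The use of such coverings to obtain finite content for dc functions is due to [12]. We give a direct proof, because we need one covering that works for all multipliers.

**Lemma 4.** *Let $g_1,\dots,g_N$ be finite convex functions on $\mathbb R^n$. There is a constant $\kappa$ such that, for every $\varepsilon\in(0,1]$, one can find finitely many points $x^i\in P$ and origin-symmetric convex bodies $V_i\supseteq\varepsilon\mathbb B$ with the following properties:*

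*(a) $\sum_i\operatorname{vol}V_i\le\kappa$;*

*(b) every $x\in P$ has an index $i$ such that $\|x-x^i\|\le\kappa\varepsilon$ and $\partial g_r(x)-\partial g_r(x^i)\subseteq V_i$ for all $r$.*

*Proof.* Put $G\triangleq\frac12\|\cdot\|^2+\sum_rg_r$ and $\delta\triangleq\varepsilon^2/2$. With $G^*$ the conjugate of $G$, define

$$
E(x,p)\triangleq G(x)+G^*(p)-p^\top x\ge0,\qquad W(x)\triangleq\{p\mid E(x,p)\le\delta\}.
$$

By strong convexity, $W(x)\supseteq\partial G(x)+\varepsilon\mathbb B$. The convex bodies $W(x)$, for $x\in P$, lie in a bounded set that does not depend on $\varepsilon$.

Let $c(x)$ be the centroid of $W(x)$. We use Minkowski's centroid inclusion:

$$
c(x)-\tfrac1n\big(p-c(x)\big)\in W(x)\quad\text{for all }p\in W(x).\tag{11}
$$

Put $W'(x)\triangleq\frac12(c(x)+W(x))$. Choose a maximal family of points $x^i\in P$ for which the sets $W'(x^i)$ are pairwise disjoint. By volume comparison, the family is finite, and $\sum_i\operatorname{vol}W(x^i)$ is bounded independently of $\varepsilon$.

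Let $K\triangleq4(n+1)$ and $V_i\triangleq K\,(W(x^i)-W(x^i))$. By (11), $\operatorname{vol}V_i\le K^n(n+1)^n\operatorname{vol}W(x^i)$. This proves (a).

Given $x\in P$, maximality yields an index $i$ and a point $p^0\in W'(x)\cap W'(x^i)$. The function

$$
a(p)\triangleq E(x^i,p)-E(x,p)+\delta
$$

is affine in $p$. On $W(x)$ it satisfies $a(p)\ge E(x^i,p)\ge0$, and $a(p^0)\le2\delta$. Since $p^0$ is the midpoint of $c(x)$ and a point of $W(x)$, we have $a(c(x))\le4\delta$. Then (11) gives $a\le(n+1)\,a(c(x))$ on $W(x)$. Hence

$$
E(x^i,p)\le K\delta\quad\text{for all }p\in W(x).
$$

Take any $p_r\in\partial g_r(x)$, and apply this bound to $p=x+\sum_rp_r\in\partial G(x)$. We obtain

$$
\tfrac12\|x^i-x\|^2+\sum_r\big[g_r(x^i)-g_r(x)-p_r^\top(x^i-x)\big]\le K\delta.
$$

Every term on the left is nonnegative. Thus $\|x-x^i\|\le\sqrt K\,\varepsilon$, and for each $r$,

$$
g_r(y)\ge g_r(x^i)+p_r^\top(y-x^i)-K\delta\quad\text{for all }y.
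$$

Now take any $p_r'\in\partial g_r(x^i)$, and put $p'\triangleq x^i+\sum_rp_r'$. Add to the last inequality the subgradient inequalities at $x^i$ for the other summands of $G$. This gives $E(x^i,p'+p_r-p_r')\le K\delta$. Since $E(x^i,p')=0$, convexity yields $p'+(p_r-p_r')/K\in W(x^i)$. Therefore $p_r-p_r'\in V_i$. □

Let $\mathcal K_M$ be the set of tuples $(x,\lambda,v,u)$ such that $(x,\lambda)$ is a KKT pair for $(v,u)$ and $\|(\lambda,v,u)\|_\infty\le M$. This set is compact, because the subdifferentials are locally bounded and all the maps in (10) have closed graphs.

**Proposition 2.** *The set $\mathcal K_M$ has finite $(n+q)$-content. Its subset on which some active constraint has a zero multiplier has finite $(n+q-1)$-content.*

*Proof.* For $I\subseteq[q]$, let $\Gamma_I$ consist of the triples $(x,\lambda,v)\in P\times[0,M]^q\times[-M,M]^n$ that satisfy (10) and have $\lambda_l=0$ outside $I$. We first show that $\Gamma_I$ has finite $(n+|I|)$-content.

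On $\Gamma_I$, the normal vector in (10) is bounded by some constant $R$. It is therefore a subgradient of the convex function $R\operatorname{dist}(\cdot,P)$. Apply Lemma 4 to this function and to all the $h_l^\pm$. Divide the range of $\lambda$ into $O(\varepsilon^{-|I|})$ cubes of side $\varepsilon$.

Consider the triples with a common index $i$ and a common cube. Their $x$- and $\lambda$-components differ by $O(\varepsilon)$. By Lemma 4(b) and the inclusion $\varepsilon\mathbb B\subseteq V_i$, their $v$-components lie in a translate of $\kappa'V_i$, where $\kappa'$ does not depend on $\varepsilon$ or $i$.

Balls of radius $\varepsilon/2$ centered in $\kappa'V_i$ lie in $(\kappa'+1)V_i$. A maximal packing therefore shows that $O(\varepsilon^{-n}\operatorname{vol}V_i)$ balls of radius $\varepsilon$ cover $\kappa'V_i$. Summing over the indices and the cubes, we cover $\Gamma_I$ by $O(\varepsilon^{-n-|I|})$ sets of diameter $O(\varepsilon)$.

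If a KKT multiplier has support $I$, then $u_l=h_l(x)$ for $l\in I$. The corresponding part of $\mathcal K_M$ thus lies in a Lipschitz image of $\Gamma_I\times[-M,M]^{q-|I|}$. If a constraint outside $I$ is also active, one more coordinate of $u$ is determined by $x$, and one interval factor can be dropped. □

### 5.2. Crossing active constraints.

Finite content does not provide a differentiable parametrization. It does give the following substitute for the implicit function theorem.

**Lemma 5.** *Let $Z\subseteq\mathbb R^N\times\mathbb R^d$ be compact with finite $d$-content, and let $e\in\mathbb R^d\setminus\{0\}$. For almost every $w\in\mathbb R^d$:*

*(a) the fiber $Z_w\triangleq\{z\mid(z,w)\in Z\}$ is finite;*

*(b) for every $z\in Z_w$, there are $t_k\downarrow0$ and $z^k\in Z_{w+t_ke}$ with $\|z^k-z\|=O(t_k)$.*

*Proof.* Assume $\|e\|=1$, and let $\pi$ be the projection onto $\mathbb R^d$. For each $\varepsilon$, cover $Z$ by at most $\kappa\varepsilon^{-d}$ compact sets $U$ of diameter at most $\varepsilon$.

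Let $N_\varepsilon(w)$ count the sets $U$ with $w\in\pi(U)$. Then $\int N_\varepsilon\le\kappa$ and $|Z_w|\le\liminf_kN_{1/k}(w)$. Fatou's lemma gives (a).

For $L,\rho>0$, let $Z_{L,\rho}$ be the set of $(z,w)\in Z$ for which there is no $(z',w+te)\in Z$ with $0<t\le\rho$ and $\|z'-z\|\le Lt$. Its complement in $Z$ is $\sigma$-compact. Hence $Z_{L,\rho}$ is Borel, and the projections below are analytic and therefore Lebesgue measurable.

Let $\varepsilon\le\rho$. Suppose that $(z,w)$ and $(z',w+te)$ both lie in $U\cap Z_{L,\rho}$, with $t>0$. Then $t\le\varepsilon\le\rho$, so

$$
Lt<\|z'-z\|\le\varepsilon.
$$

Thus each line parallel to $e$ meets $\pi(U\cap Z_{L,\rho})$ in a set of diameter at most $\varepsilon/L$. By Fubini's theorem, this projection has measure at most $\varepsilon^d/L$. Summing over $U$ shows that $\pi(Z_{L,\rho})$ has measure at most $\kappa/L$.

These sets increase as $\rho\downarrow0$, so their union over $\rho$ also has measure at most $\kappa/L$. A point $w$ at which (b) fails belongs to this union for every $L$. Such points therefore form a null set. □

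We can now prove the main result of this section. The closed set $Y$ in part (d) will keep a switch available while the KKT point moves. For $B\subseteq[q]$, let $e_B$ denote the indicator vector of $B$.

**Theorem 3.** *Let $h_0,\dots,h_q$ be dc. Fix a closed set $Y\subseteq P\times\mathbb R^q$ and a nonempty set $B\subseteq[q]$. For almost every $(v,u)$, problem (9) has the following properties.*

*(a) For every $M$, there are only finitely many KKT pairs with $\|\lambda\|_\infty\le M$.*

*(b) In every KKT pair, each active constraint $h_l(x)\le u_l$ has $\lambda_l>0$.*

*(c) Every local minimizer is strict and is a KKT point. Every feasible point is a limit of points of $P$ at which all $q$ inequalities are strict.*

*(d) Let $(\bar x,\bar\lambda)$ be a KKT pair such that $(\bar x,u)\in Y$ and the constraints in $B$ are active. Then there are $t_k\downarrow0$ and $x^k\in P$ such that*

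$$
\|x^k-\bar x\|=O(t_k),\qquad(x^k,u+t_ke_B)\in Y,
$$

$$
h_l(x^k)=u_l+t_k\ \ (l\in B),\qquad h_l(x^k)\le u_l\ \ (l\notin B),
$$

$$
\lim_{k\to\infty}\frac{\ell_v(x^k)-\ell_v(\bar x)}{t_k}=-\sum_{l\in B}\bar\lambda_l<0.
$$

*Proof.* (a) Apply Lemma 5(a) to $\mathcal K_M$, with $w=(v,u)$, for each integer $M$.

(b) By Proposition 2, the exceptional parameters form a countable union of sets of finite $(n+q-1)$-content. Such sets are null in $\mathbb R^{n+q}$.

(c) We follow Clarke's argument for generic calmness [4, Section 6.4]. For a closed rational box $R$, let $\mu_R(v,u)$ be the optimal value of (9) restricted to $R$. This function is lsc, and it is nonincreasing in $u$. Consider the parameters at which $\mu_R$ is finite and

$$
\liminf_{\tau\downarrow0}\frac{\mu_R(v,u+\tau e_{[q]})-\mu_R(v,u)}{\tau}=-\infty.
$$

They form a Borel set, since monotonicity allows $\tau$ to be restricted to reciprocals of integers. Monotone functions are differentiable almost everywhere, so this set is null by Fubini's theorem. Exclude it for every $R$.

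Let $\bar x$ be a local minimizer. Choose $R$ with $\bar x\in\operatorname{int}R$ and $\mu_R(v,u)=\ell_v(\bar x)$. Put $\tau(x)\triangleq\max\{0,\max_l(h_l(x)-u_l)\}$. For some $\rho>0$ and all $x\in P$ near $\bar x$,

$$
\ell_v(x)\ge\mu_R\big(v,u+\tau(x)e_{[q]}\big)\ge\ell_v(\bar x)-\rho\,\tau(x).
$$

Thus $\bar x$ locally minimizes $\ell_v+\rho\tau$ on $P$. So does every nearby feasible point with the same objective value. By Clarke's sum and maximum rules, all these points are KKT points with $\|\lambda\|_\infty\le\rho$. They are finite in number by (a), so $\bar x$ is strict.

If a feasible point is not a limit of strictly feasible points, then

$$
\min_{x\in P\cap R}\ \max_l\,(h_l(x)-u_l)=0
$$

for some rational box $R$ that meets $P$. For fixed $R$, the vectors $u$ satisfying this equation form a closed set that meets each line parallel to $e_{[q]}$ in one point. This set is null.

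(d) For each integer $M$, apply Lemma 5(b) to the compact set

$$
\{(x,\lambda,v,u)\in\mathcal K_M\mid(x,u)\in Y\}
$$

and the direction $(0,e_B)$. This gives KKT pairs $(x^k,\lambda^k)$ for the parameters $(v,u+t_ke_B)$. They lie within $O(t_k)$ of $(\bar x,\bar\lambda)$ and satisfy $(x^k,u+t_ke_B)\in Y$.

By (b), for large $k$, a constraint that is active at $\bar x$ has $\lambda_l^k>0$ and so remains active. An inactive constraint remains inactive and has $\lambda^k_l=0$. This proves every assertion except the limit.

Put $d^k\triangleq x^k-\bar x$. If $g$ is finite and convex and $p\in\partial g(\bar x+d)$, then

$$
g(\bar x+d)-g(\bar x)\le p^\top d\le g(\bar x+2d)-g(\bar x+d).
$$

Both bounds equal $g'(\bar x;d)+o(\|d\|)$; this is the semismoothness of convex functions [19]. Applying it to $h_l^\pm$, we obtain, for any $\xi_l^k\in\partial h_l(x^k)$,

$$
(\xi_l^k)^\top d^k=h_l(x^k)-h_l(\bar x)+o(t_k).
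$$

For large $k$, every inequality of $P$ that is active at $x^k$ is also active at $\bar x$. Hence $d^k$ is orthogonal to $\mathcal N(x^k;P)$. Taking the inner product of (10) at $(x^k,\lambda^k)$ with $d^k$ now gives

$$
0=\ell_v(x^k)-\ell_v(\bar x)+t_k\sum_{l\in B}\lambda_l^k+o(t_k).
$$

Divide by $t_k$ and pass to the limit. The limit is negative by (b). □

## 6. Generic Characterization of Epi-Stationarity.

A switch compares cell programs at a single point. In general the new cell may offer no descent, or its strict inequalities may be impossible to satisfy nearby. In (6), for example, every point of $L$ has a switch, including the epi-stationary points. Theorem 3 rules out this behavior at KKT points for almost every parameter.

We regard $Q_S$ as an instance of (9). Its constraints are $f_{i,S}\le b_i$ and $\eta_j\phi_j\le\eta_j\theta_j$, where $\eta_j=-1$ for $j\in S$ and $\eta_j=1$ otherwise. The parameter $(v,u)$ then differs from $\omega$ only in the signs and order of its coordinates.

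**Theorem 4.** *Let the data of (1) be dc, with arbitrary signs. For almost every $\omega$, every cell program has properties (a)–(c) of Theorem 3, and the following hold.*

*(a) The lsc hull of $F$ is $\underline F$, and $|\mathcal A(x)|\le n$ for all $x\in P$.*

*(b) Let $\bar x$ be a KKT point of $Q_S$, and let $S'$ be a switch of $(\bar x,S)$. There are $c>0$ and $x^k\to\bar x$, with $x^k\ne\bar x$, such that*

$$
F_{S'}(x^k)\le F_S(\bar x)-c\,\|x^k-\bar x\|.
$$

*If $S=S(\bar x)$, these points can be chosen to form a descent sequence for $F$.*

*(c) A feasible $\bar x$ that is a KKT point of its pulled-out problem is epi-stationary if and only if it is pseudo stationary and has no switch.*

*(d) A feasible $\bar x$ is a local minimizer of (1) if and only if it is a local minimizer of its pulled-out problem and has no switch. Every local minimizer of (1) is strict.*

*Proof.* For each pair $S\ne S'$, apply Theorem 3 to $Q_S$. Let $B$ index the threshold constraints in the symmetric difference $S\triangle S'$, and let $Y$ be defined by

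$$
f_{0,S'}(x)\le f_{0,S}(x),\qquad f_{i,S'}(x)\le b_i\quad(i\in[m]).
$$

Exclude these finitely many null sets. Also exclude the parameters for which $(\theta_j)_{j\in I}$ lies in the image of $P$ under $(\phi_j)_{j\in I}$ for some $I$ with $|I|=n+1$. These images are null because the functions are Lipschitz on $P$.

(a) The bound on $|\mathcal A(x)|$ follows from the last exclusion. The function $\underline F$ is an lsc minorant of $F$. By Theorem 3(c), each $x\in C_S$ is a limit of strictly feasible points $y^k$ of $Q_S$. These points have $S(y^k)=S$, so $F(y^k)\to F_S(x)$. Hence the lsc hull is at most $F_S$ for every $S$, and it equals $\underline F$.

(b) Since $\bar x\in C_S\cap C_{S'}$, the constraints in $B$ are active. The definition of a switch gives $(\bar x,u)\in Y$. Take the sequence of Theorem 3(d). It satisfies

$$
\eta_j(\phi_j(x^k)-\theta_j)=t_k>0\ \ (j\in S\triangle S'),\qquad
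\eta_j(\phi_j(x^k)-\theta_j)\le0\ \ (j\notin S\triangle S').
$$

The direction $e_B$ does not change $b$. Membership in $Y$ therefore gives $x^k\in C_{S'}$ and, for some $c'>0$ and all large $k$,

$$
F_{S'}(x^k)\le f_{0,S}(x^k)-v^\top x^k\le F_S(\bar x)-c't_k.
$$

Since $0<\|x^k-\bar x\|=O(t_k)$, the stated inequality follows.

If $S=S(\bar x)$, no index of $S$ is active at $\bar x$, so $S\subseteq S'$. For large $k$ we then have $S(x^k)=S'$, and hence $F(x^k)=F_{S'}(x^k)$.

(c) Necessity follows from Lemma 1(a) and part (b). Sufficiency is Lemma 1(b).

(d) A local minimizer of (1) locally minimizes its pulled-out problem, by Lemma 1(a). By Theorem 3(c), it is a KKT point of that problem, so it has no switch by (b). Conversely, a local minimizer of the pulled-out problem is strict. If it has no switch, Lemma 1(b) makes it a strict local minimizer of (1). □

At KKT points, the generic gap between pseudo stationarity and epi-stationarity is thus exactly the test (3), which has at most $n$ binary variables. The theorem makes no claim of necessity at pseudo stationary points that lack multipliers.

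The next example shows that dc data cannot be replaced by B-differentiable data, or even by $C^1$ data.

**Example 1.** Let $P=[0,1]^2$, and let $\gamma:[0,1]\to[0,1]^2$ be Hilbert's measure-preserving space-filling curve. Alberti's theorem [2] states that a Borel vector field on a bounded open set agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure. So there are a $C^1$ function $\psi$ on $\mathbb R^2$ and a compact set $K\subseteq\operatorname{int}P$ of positive area such that $\nabla\psi(x)=\gamma(x_2)$ on $K$.

Minimize $\psi(x)-v^\top x$ over $P$ subject to $\mathbf 1_{(0,\infty)}(x_1-\theta)\le b$, with $b>1$. For $x\in K$ and $(v,\theta)=(\gamma(x_2),x_1)$, the point $x$ is an epi-stationary KKT point that has a switch. The map $x\mapsto(\gamma(x_2),x_1)$ preserves measure. Hence the conclusion of Theorem 4(c) fails on a parameter set of positive measure. □

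## 7. Computation without Sign Restrictions.

### 7.1. Convex and piecewise affine data.

Call a function *min-convex* if it is the pointwise minimum of finitely many convex functions on $\mathcal O$. Such functions are dc, and sums of them are min-convex. The class contains the convex and the piecewise affine functions. It therefore covers every combination in [13, Table 1], with the sign conditions removed, as well as the family (6).

**Theorem 5.** *Let the data of (1) be min-convex, with arbitrary signs. For almost every $\omega$, the following are equivalent for a feasible point $\bar x$:*

*(i) $\bar x$ is epi-stationary;*

*(ii) $\bar x$ is pseudo stationary and has no switch;*

*(iii) $\bar x$ is a strict local minimizer.*

*These points form a finite, possibly empty, set. It can be determined by solving finitely many convex programs exactly and comparing function values. If all the data are convex, $2^J$ convex programs suffice. If, in addition, every $\psi_{ij}$ other than $\psi_{00}$ is constant, then $\sum_{k\le n}\binom Jk$ suffice.*

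*Proof.* Take $\omega$ as in Theorem 4. Fix $S$, and delete from $Q_S$ the constraints $\phi_j\ge\theta_j$ for $j\in S$. Choose one convex piece of the objective and one of each remaining constraint function. Each choice $\pi$ defines a convex program. Let $G_{S,\pi}$ be its extended-valued objective, which is lsc and convex. Near any feasible point $\bar x$ with $S(\bar x)=S$, we have

$$
F_S=\min_\pi G_{S,\pi}.
$$

Call $\pi$ active at $\bar x$ if $G_{S,\pi}(\bar x)=F_S(\bar x)$.

Suppose that $\bar x$ is pseudo stationary. Then no active $G_{S,\pi}$ has a descent sequence at $\bar x$. By convexity, $\bar x$ minimizes each of them globally. Conversely, suppose that $\bar x$ minimizes every active $G_{S,\pi}$. The inactive ones exceed $F_S(\bar x)$ near $\bar x$, so $\bar x$ locally minimizes $F_S$ and is pseudo stationary.

Every pseudo stationary point is thus a local minimizer of its pulled-out problem. By Theorem 3(c), it is strict and is a KKT point. Theorem 4(c) now gives (i) $\Leftrightarrow$ (ii), and Theorem 4(d) gives (ii) $\Leftrightarrow$ (iii).

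By strictness, a pseudo stationary point is the unique minimizer of each active $G_{S,\pi}$. Compute one minimizer $x$ of every $G_{S,\pi}$ that has a nonempty domain. Retain $x$ if

- $S(x)=S$;
- $x$ minimizes every $G_{S,\pi'}$ that is active at $x$; and
- $x$ has no switch.

The retained points are exactly the epi-stationary points. For convex data, there is one program for each $S$.

For the last assertion, consider, for each $I\subseteq[J]$ with $|I|\le n$, the convex program

$$
\underset{x\in P}{\textbf{minimize}}\ \ \psi_{00}(x)-v^\top x\quad\textbf{subject to}\quad\phi_j(x)\le\theta_j,\ \ j\in I.\tag{12}
$$

Near a feasible $\bar x$, the pulled-out problem agrees with (12) for $I=\mathcal A(\bar x)$, up to an additive constant. Hence each epi-stationary point is the unique solution of one of these programs.

Conversely, let $x$ solve (12) and be feasible for (1). Then $I\cap S(x)=\emptyset$, so $C_{S(x)}$ lies in the feasible set of (12). Thus $x$ is pseudo stationary, and it remains only to apply the test (3). □

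The last bound is polynomial in $J$ for fixed $n$. It parallels the enumeration of bases in optimization with few violated constraints [17].

Theorems 2 and 5 both apply to (6). No Borel procedure solves the unperturbed family, yet eight convex programs solve almost every perturbation of any member. Perturbing the thresholds does change the model: it replaces $|x_j|_0$ by the indicator of $|x_j|>\theta_j$. Theorem 5 therefore says nothing about the exact sparsity constraints of Theorem 1.

### 7.2. Difference-of-convex data.

For general dc data, Theorem 4(b) supports a local method that tries only one switch at a time. Moving between pieces in this way is familiar for smooth programs under linear independence; see Scholtes [22].

We assume the following constraint qualification for the cell programs, written in the form (9).

**(CQ)** For each $S$ and each $x\in C_S$, the only $\lambda\ge0$ that is supported on the active constraints and satisfies $0\in\sum_l\lambda_l\partial h_l(x)+\mathcal N(x;P)$ is $\lambda=0$.

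For $C^\infty$ data, (CQ) holds for almost every $\omega$, by Sard's theorem on the faces of $P$. The same is true for semialgebraic dc data, by Sard's theorem on strata and the projection formula of [3]. For general dc data it is an assumption.

**Switching method.** Start from a feasible point $x^0$ of (1), and put $S^0\triangleq S(x^0)$. For $k=0,1,\dots$, do the following.

1. Find a B-stationary point $x^{k+1}$ of $Q_{S^k}$ with $F_{S^k}(x^{k+1})\le F_{S^k}(x^k)$. Require strict inequality if $x^k$ is not B-stationary for $Q_{S^k}$.
2. If $(x^{k+1},S^k)$ has no switch, stop. Otherwise let $S^{k+1}$ be any switch.

Step 1 is a dc program on a closed set in the original variables, the kind of problem studied in [20]. We treat its solution as one operation.

**Proposition 3.** *Let the data be dc. Let $\omega$ satisfy the conclusions of Theorem 4, and suppose that (CQ) holds. Then the switching method stops after finitely many steps, at a pair $(\bar x,S)$. The point $\bar x$ is epi-stationary for the lsc hull $\underline F$, and $\underline F(\bar x)\le F(x^0)$. Exactly one of the following holds:*

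*(a) $S=S(\bar x)$, and $\bar x$ is an epi-stationary point of (1);*

*(b) $S\ne S(\bar x)$, and $F(\bar x)>\underline F(\bar x)$, so that $F$ is not lsc at $\bar x$.*

*Proof.* Let $x$ be B-stationary for a cell program. For every $\varepsilon>0$, it becomes a local minimizer when $\varepsilon\|\cdot-x\|$ is added to the objective. Apply Clarke's Fritz John rule [4, Theorem 6.1.1], normalize the multipliers, and let $\varepsilon\downarrow0$. By (CQ), the limiting multiplier of the objective is positive. So $x$ is a KKT point.

The KKT multipliers of each cell program are uniformly bounded. Otherwise, normalization and the compactness of the cell would contradict (CQ). By Theorem 3(a), the cell programs therefore have only finitely many B-stationary points in total.

We claim that the values $F_{S^k}(x^{k+1})$ decrease strictly. This is clear when $F_{S^{k+1}}(x^{k+1})<F_{S^k}(x^{k+1})$. If these two values are equal, Theorem 4(b) shows that $x^{k+1}$ is not B-stationary for $Q_{S^{k+1}}$. The next execution of Step 1 then gives a strict decrease. Hence the method stops.

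The final pair has no switch, so $\underline F(\bar x)=F_S(\bar x)\le F(x^0)$. Lemma 1(b) gives epi-stationarity for $\underline F$, and also for $F$ when $S=S(\bar x)$. If $S\ne S(\bar x)$, then $S(\bar x)$ is not a switch. Therefore

$$
F(\bar x)=F_{S(\bar x)}(\bar x)>F_S(\bar x)=\underline F(\bar x).\qquad\square
$$

Alternative (b) cannot occur when $\psi_{ij}\ge0$ for all $i$ and all $j\ge1$, because $F$ is then lsc. With negative multipliers it cannot be removed. For example, minimizing $x$ on $[0,1]$ subject to $-\mathbf 1_{(0,\infty)}(x-\tfrac12)\le-\tfrac12$ has no epi-stationary point, and neither does any sufficiently small perturbation of its parameter.
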